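# A Short Proof of the Unimodal Phase Duration in Multimodal Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on two input streams often learns one long before the other. Zhang, Latham and Saxe calculated this delay for multimodal deep linear networks, using separate approximate derivations for different fusion depths. We give one short proof for all depths. Transitions between plateaus take bounded time, and on a plateau the first layer of an unlearned branch moves along a straight line. The delay is therefore the time needed to travel along a ray. The proof recovers the published formulas with their constants and shows where they need correction. In particular, fusion beyond the second layer introduces an explicit angular factor, which equals one in the situation assumed by the original derivation.

## 1 Introduction

Multimodal learning is useful to the extent that a model draws on all of its inputs. Jointly trained networks often favor one modality and neglect the rest (Wang et al., 2020; Huang et al., 2022), a phenomenon called unimodal bias.

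Zhang, Latham and Saxe (2024), hereafter ZLS, quantified this bias in linear networks. Their main result is a formula for the ratio $t_B/t_A$ of the times at which two modalities are learned, at leading order in the initialization scale. They treat three cases separately: two-layer networks, fusion at the second layer, and later fusion. Their derivations assume that:

- the layers stay rank one;
- transitions take negligible time;
- the slower branch rotates rapidly toward the new error signal once the faster branch is learned.

We replace the three derivations by a single argument that makes none of these assumptions about the trajectory. It needs one vector equation and two elementary lemmas, and it never solves for a transition.

The formulas cannot be proved for every dataset and initialization, because in that generality they are false (Section 5). We prove the two-layer formula for random initialization, and the deep formulas for the aligned initialization from which ZLS derive them. For fusion at the second layer we exclude a degenerate family of datasets. This family contains counterexamples, and on it we prove only a lower bound.

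Our contributions are as follows. (i) We prove the time ratio for all intermediate and late fusion depths at once, with correlated, vector-valued inputs. (ii) We find the exact correction when the rotation is not rapid. (iii) We give counterexamples to the unrestricted statement.

### 1.1 Related Work

The closest work is ZLS. The model, the four plateaus, the rank-one parameterization, the relation (5) between the branches, and the integral $I$ are theirs. We rederive everything that we use. We know of no earlier rigorous proof of their formulas for vector inputs or intermediate fusion.

Jump times are known rigorously for diagonal linear networks (Berthier, 2023; Pesme & Flammarion, 2023), and Zhao et al. (2026) study deeper diagonal networks. The theorem of Pesme and Flammarion covers scalar inputs in a two-layer network of width one with a particular initialization. Its proof uses a mirror flow, a structure that fails for vector-valued groups (Li et al., 2023). Kunin et al. (2025) predict jump times using essentially the function $\Lambda$ below, and prove convergence in the diagonal case. Kumar & Haupt (2025) follow homogeneous networks as far as the first saddle after the origin. Rawal & DeWeese (2026) determine the first escape time up to constant factors.

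Our tools also have precedents. Invariant aligned initializations go back to Saxe et al. (2014), and the balancing law appears in Arora et al. (2018) and Du et al. (2018). For a single branch, our variable $v_X$ is the rescaled predictor of Watanabe et al. (2026). Lemma 1 is a standard dissipation argument. Appendix D combines a limiting escape path, as in Kumar & Haupt (2025), with the Evans function idea from stability theory (Alexander et al., 1990).

## 2 Problem Setup

### 2.1 Multimodal Data

The input is $x=(x_A,x_B)$ and the target $y$ is scalar. The input correlation matrix $\Sigma$ is positive definite, with blocks $\Sigma_A,\Sigma_{AB},\Sigma_{BA},\Sigma_B$. The index $X$ ranges over $A,B$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\hat v=v/|v|$. Define the row vectors

$$s_X=\langle yx_X^\top\rangle,\qquad \bar w_X=s_X\Sigma_X^{-1},\qquad q=s_B-\bar w_A\Sigma_{AB}.$$

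Thus $s_B$ drives modality B before A is learned, and $q$ drives it afterwards. Put

$$a=|s_A|,\quad b=|s_B|,\quad c=|q|,\quad k=b/a,\quad \theta=\angle(s_B,q).$$

As in ZLS, $0<k<1$. We take $c>0$, since otherwise the least-squares solution does not use B.

### 2.2 Multimodal Fusion Linear Network

The network has depth $L$ and fuses at layer $L_f\ge2$. We abbreviate $m=L_f$ and $n=L-L_f$. Its output is $w_Ax_A+w_Bx_B$, where

$$w_X=W^L\cdots W^{m+1}\,W_X^m\cdots W_X^1 .$$

The loss $\mathcal L(w)=\frac12\langle(y-wx)^2\rangle$ is a strictly convex quadratic in $w=(w_A,w_B)$. Its negative gradient is $(e_A,e_B)=(s_A,s_B)-w\Sigma$.

### 2.3 Gradient Descent Dynamics

All layers follow gradient flow with unit time constant. The initialization scale $\varepsilon$, called $u_0$ by ZLS, tends to zero.

**Random initialization.** The weights are $\varepsilon$ times a fixed array of independent standard Gaussians. Statements about this case hold almost surely.

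**Aligned initialization.** Fix unit column vectors $r_X^i$ and $r^j$, with $r_A^m=r_B^m=r^m$ and $r^L=1$. Consider weights of the form

$$W_X^1=r_X^1v_X,\qquad W_X^i=u_X\,r_X^i(r_X^{i-1})^\top\ \ (1<i\le m),\qquad W^j=u\,r^j(r^{j-1})^\top\ \ (j>m), \tag{1}$$

where $v_X$ is a row vector, $u_X=|v_X|$, and $u=(u_A^2+u_B^2)^{1/2}$. The aligned initialization is $v_X(0)=\varepsilon\hat s_X$. This is the ansatz of ZLS, imposed only at time zero.

## 3 Two-Layer Multimodal Linear Networks

### 3.1 Loss Landscape

Call $w$ a *plateau* if, for each $X$, either $w_X=0$ or $e_X=0$. The plateaus are

$$0,\qquad P_A=(\bar w_A,0),\qquad P_B=(0,\bar w_B),\qquad P_*=(s_A,s_B)\Sigma^{-1}.$$

Since $b,c>0$, both $P_B$ and $P_*$ have a nonzero B component.

Following ZLS, $t_X$ is the first time at which $|w_X|$ reaches half of its plateau value. The plateau of A is $P_A$. The plateau of B is whichever of $P_B,P_*$ is first approached to within a small fixed distance. These definitions apply at every depth.

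### 3.2 Duration of the Unimodal Phase

When $L_f=2$, we must exclude datasets for which learning A leaves branch B pointing exactly against $q$. Appendix D defines the remaining, *regular*, datasets in terms of their correlation matrices and proves two facts about them:

- A dataset with $\theta<\pi$ is regular if $x_B$ is scalar or $\Sigma_{AB}=0$.
- For any dataset with $\theta<\pi$, replacing $x_B$ by $\lambda x_B$ gives a regular dataset for all but finitely many $\lambda\in(0,a/b)$.

**Theorem 1.** *Let $L=L_f=2$, with random or aligned initialization, and let the dataset be regular. As $\varepsilon\to0$,*

$$t_A\sim\frac1a\ln\frac1\varepsilon,\qquad \frac{t_B}{t_A}\longrightarrow1+\frac{a-b}{c}.$$

This is the two-layer formula of ZLS. The proof is in Appendix B, and Appendix C extends it to random initialization.

## 4 Deep Multimodal Linear Networks

### 4.1 Reduced Dynamics

Gradient flow preserves the form (1), and on this family it becomes (Appendix A.1)

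$$\dot v_X=g_Xe_X,\qquad w_X=g_Xv_X,\qquad g_X=u^nu_X^{m-1}. \tag{2}$$

The architecture enters only through the positive scalar $g_X$. While $e_X$ is nearly constant, $v_X$ moves along a nearly straight line, and depth only sets its speed.

### 4.2 Duration of the Unimodal Phase

Let $\mu=|\bar w_A|^{1-L_f/L}$, and define $\Lambda$, $\beta_k$ and $J$ as follows.

| | $m=2$ | $m>2$ |
|---|---|---|
| $\Lambda(z)$ | $\ln(1/z)$ | $z^{2-m}/(m-2)$ |
| $\beta_k(\xi)$ | $\xi^k$ | $(1-k+k\xi^{2-m})^{1/(2-m)}$ |
| $J$ | $1$ | $(m-2)\int_0^\infty(1+2\xi\cos\theta+\xi^2)^{(1-m)/2}\,d\xi$ |

In both cases $\Lambda'(z)=-z^{1-m}$. The integral $I(L,L_f)$ of ZLS is

$$I=\int_1^\infty \xi^{1-m}\big(\xi^2+\beta_k(\xi)^2\big)^{-n/2}\,d\xi .$$

**Theorem 2.** *Let $L>2$ and $2\le L_f\le L$, with aligned initialization. If $L_f=2$, let the dataset be regular. As $\varepsilon\to0$,*

$$t_A\sim\frac{I}{a}\,\varepsilon^{2-L},\qquad t_B-t_A\sim\frac{1-k}{\mu c}\,J\,\Lambda(\varepsilon).$$

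*In particular, for $L_f>2$,*

$$\frac{t_B}{t_A}-1\sim\frac{a-b}{c}\cdot\frac{\varepsilon^{L-L_f}}{(L_f-2)\,\mu\,I}\cdot J. \tag{3}$$

*If $L_f>2$ and $\theta=\pi$, then $J=\infty$, and the claim is that $(t_B-t_A)/\Lambda(\varepsilon)\to\infty$.*

For $L_f=2$ these are the two times given by ZLS. For $L_f>2$, equation (3) is their time ratio with the extra factor $J$. This factor equals $1$ at $\theta=0$ and increases strictly with $\theta$. Their formula is therefore correct exactly when $q$ points along $s_B$, as it does for uncorrelated modalities.

For finite $J$, the excess $t_B/t_A-1$ has order $\varepsilon^{L-L_f}$, with an extra logarithm when $L_f=2$. Later fusion thus gives a longer unimodal phase.

## 5 Discussion

Three examples show why the published statement has to be qualified. The last two are verified in Appendix E.

**Slow rotation.** Take $L=L_f=3$, $\Sigma_A=1$, $\Sigma_B=\mathrm{Id}_2$, $\Sigma_{AB}=(\frac12,-\frac12)$, $s_A=2$ and $s_B=(1,0)$. Then $q=(0,1)$ and $J=\pi/2$. The ratio tends to $1+\pi/2$, whereas the uncorrected formula gives $2$. Beyond the second layer, turning and growing occur on the same time scale.

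**Reversed signal.** Let $x_B$ be scalar and $\theta=\pi$. From aligned initialization, B is never learned. From random initialization with $L=2$, the ratio tends to $1+(a+b)/c$. Theorem 1 therefore needs some restriction on the data.

**Random deep networks.** With $L=3$ and random initialization, the ratio can exceed any given constant with positive probability, however small $\varepsilon$ is. A deterministic formula for deep networks needs an assumption on the initial direction.

For irregular datasets with $L_f=2$ and vector $x_B$, we have not determined the exact duration. The formula of ZLS remains an asymptotic lower bound there (Appendix B.3).

# Appendix

We fix a small $\delta>0$, let $\varepsilon\to0$, and finally let $\delta\to0$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ never depend on $\varepsilon$, and depend on $\delta$ only when it appears as a subscript. The symbol $o(1)$ refers to $\varepsilon\to0$ at fixed $\delta$. We write $Q\approx Q'$ when

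$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}|Q/Q'-1|=0 .$$

If neither side depends on $\delta$, this says that $Q\sim Q'$.

## A Gradient Flow in Multimodal Linear Networks

### A.1 Balancing and Reduction

The velocity of a layer is (product of the layers above)$^\top e_X$ (product of the layers below)$^\top$, summed over $X$ for a post-fusion layer. Regard $v_X,u_X,u$ in (1) as free variables. The flow preserves this form, with

$$\dot v_X=u^nu_X^{m-1}e_X,\qquad \dot u_X=u^nu_X^{m-2}\,v_X\cdot e_X,\qquad \dot u=u^{n-1}\sum_Xu_X^{m-1}\,v_X\cdot e_X .$$

The last equation is needed only if $n\ge1$. Hence $u_X^2-|v_X|^2$ and $u^2-u_A^2-u_B^2$ remain zero, which proves (2).

The loss decreases, so $w$ is bounded. Since $|w|\ge2^{-m/2}u^L$, all weights are bounded uniformly in $t$ and $\varepsilon$. Also $|\dot v_X|=O(|v_X|)$, so $v_X$ never vanishes.

### A.2 Transitions Take Bounded Time

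**Lemma 1.** *Suppose the weights are bounded uniformly in $t$ and $\varepsilon$. For small $\delta$ there are $\rho\in(0,\delta/2)$, $\gamma>0$ and $T<\infty$, independent of $\varepsilon$, with the following property. Suppose $w$ comes within $\rho$ of a plateau $P$ and is at distance $\delta$ from $P$ at a later time $t$. Then $\mathcal L(w(t))\le\mathcal L(P)-2\gamma$, and at some time in $[t,t+T]$ the map $w$ is within $\rho$ of a plateau of lower loss than $P$.*

*Proof.* Write $w_X=U_XW_X^1$. Then $|\dot W_X^1|=|U_X||e_X|$ and $|w_X|=O(|U_X|)$, so

$$-\dot{\mathcal L}\ \ge\ \sum_X|\dot W_X^1|^2\ \ge\ \text{const}\cdot\sum_X|w_X|^2|e_X|^2 .$$

The right side vanishes only at plateaus. By compactness, the loss falls at a rate bounded below whenever $w$ keeps a given distance from all plateaus.

Since $\dot w$ is bounded, crossing the shell $\delta/2\le|w-P|\le\delta$ lowers the loss by at least some fixed $3\gamma$. Choose $\rho$ so that, within $\rho$ of each plateau, the loss differs from its plateau value by less than $\gamma$. This gives the first claim.

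The loss is bounded, so $w$ cannot stay $\rho$-far from all plateaus for longer than some $T$. The plateau that it approaches has loss at most $\mathcal L(P)-\gamma$. ∎

### A.3 Unlearned Branches Move Along Lines

**Lemma 2.** *Suppose $e_X=s+O(\delta)$ on an interval starting at $t'$, for a fixed $s\ne0$. Suppose the angle $\psi$ between $v_X(t')$ and $s$ is bounded away from $\pi$. Put $\ell=\int_{t'}^tg_X$ and $p=v_X(t')+\ell s$. On this interval,*

$$v_X=p+O(\delta|p|),\qquad |p|=\Theta\big(u_X(t')+\ell\big).$$

*Proof.* Integrating (2) gives $v_X=p+O(\delta\ell)$. Projecting onto the bisector of the angle gives $|p|\ge\cos(\psi/2)\,(u_X(t')+\ell|s|)$. ∎

## B Time Ratio at Every Fusion Depth

We prove Theorems 1 and 2 together, for aligned initialization.

### B.1 When Is Modality A Learned?

Let $t_1$ be the first time at which $|w|=\delta$. Until then $e_X=s_X+O(\delta)$, so Lemma 2 gives $\hat v_X=\hat s_X+O(\delta)$. By (2),

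$$\frac{d}{dt}\Lambda(u_X)=-u^n\,\hat v_X\cdot e_X=-(1+O(\delta))\,|s_X|\,u^n . \tag{4}$$

In particular $\dot u_A\ge a\varepsilon^{L-1}/2$, so $t_1$ is finite. Comparing (4) for the two branches gives

$$\Lambda(u_B)=(1-\kappa)\Lambda(\varepsilon)+\kappa\Lambda(u_A),\qquad \kappa=\kappa(t)=k+O(\delta). \tag{5}$$

Since $u_A$ is bounded and $k<1$, we have $u_B=o(1)$ on $[0,t_1]$. Hence $u_A(t_1)^L=\delta+o(1)$, and

$$\Lambda(u_B(t_1))\approx(1-k)\Lambda(\varepsilon). \tag{6}$$

With $u_A=\varepsilon\xi$, equation (5) reads $u_B=\varepsilon\beta_\kappa(\xi)$. Integrating (4) for branch A gives

$$t_1\approx\frac{\varepsilon^{2-L}}a\int_1^{u_A(t_1)/\varepsilon}\xi^{1-m}\big(\xi^2+\beta_\kappa(\xi)^2\big)^{-n/2}d\xi\approx\begin{cases}a^{-1}\ln(1/\varepsilon),&L=2,\\ a^{-1}I\,\varepsilon^{2-L},&L>2.\end{cases} \tag{7}$$

The case $L>2$ follows by dominated convergence, since the integrand is at most $\xi^{1-L}$.

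### B.2 What Happens During the First Transition?

By Lemma 1, $w$ is within $\rho$ of a nonzero plateau at some time $t_2\in[t_1,t_1+T]$. At all times, (2) gives

$$\frac d{dt}\Lambda(u_B)=O(1),\qquad \frac d{dt}\hat v_B=O(u_B^{m-2}).$$

Thus $u_B$ is still $o(1)$ on $[t_1,t_2]$, and the plateau must be $P_A$. It follows that $t_A\in[t_1,t_2]$, so (7) proves the formulas for $t_A$.

Put $\nu=u_B(t_2)$ and $\psi=\angle(v_B(t_2),q)$. By (6), $\Lambda(\nu)\approx(1-k)\Lambda(\varepsilon)$. If $m>2$, branch B has had no time to turn, so $\psi=\theta+O(\delta)+o(1)$. If $m=2$, regularity keeps $\psi$ bounded away from $\pi$ (Appendix D.2).

### B.3 When Is Modality B Learned?

Let $t_3$ be the first time after $t_2$ at which $|w-P_A|=\delta$. Until then $u^nu_A^m=|\bar w_A|+O(\delta)$ and $(u_B/u_A)^m=|w_B|/|w_A|=O(\delta)$. Therefore

$$e_B=q+O(\delta),\qquad u^n=\mu+O(\delta^{2/m}). \tag{8}$$

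Only the growth of B can end this phase. Indeed, if $t_3$ is finite, Lemma 1 gives

$$\mathcal L(w_A,w_B)\le\mathcal L(P_A)-2\gamma\le\mathcal L(w_A,0)-2\gamma\quad\text{at }t_3,$$

which forces $u_B(t_3)=\Theta_\delta(1)$. The lemma also brings $w$ within $\rho$ of $P_B$ or $P_*$ by time $t_3+T$. Hence $t_B\in[t_3,t_3+T]$.

Assume $\theta<\pi$, and apply Lemma 2 from $t_2$ with $s=q$. It gives $u_B=\Theta(\nu+\ell)$. So $\ell$ is bounded, while $\dot\ell=g_B\ge\text{const}\cdot\nu^{m-1}$. Thus $t_3$ is finite and $\ell_3:=\ell(t_3)=\Theta_\delta(1)$. Since $dt=d\ell/g_B$,

$$t_3-t_2\approx\int_0^{\ell_3}\frac{d\ell}{\mu\,|v_B(t_2)+\ell q|^{m-1}}=\frac{\nu^{2-m}}{\mu c}\int_0^{c\ell_3/\nu}\frac{d\xi}{(1+2\xi\cos\psi+\xi^2)^{(m-1)/2}} .$$

The last integral is $\ln(1/\nu)+O_\delta(1)$ if $m=2$, and is $\approx J/(m-2)$ if $m>2$. In both cases,

$$t_B-t_A\approx t_3-t_2\approx\frac{J\,\Lambda(\nu)}{\mu c}\approx\frac{1-k}{\mu c}\,J\,\Lambda(\varepsilon).$$

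Dividing by (7) gives the time ratios.

If $m>2$ and $\theta=\pi$, integrating (2) still gives $u_B\le\nu(|1-\xi|+O(\delta))$ for $\xi=c\ell/\nu\le2$. Then $(t_3-t_2)/\Lambda(\nu)$ is at least a constant times $\int_0^2(|1-\xi|+O(\delta))^{1-m}d\xi$, which diverges as $\delta\to0$. ∎

**Lower bound for all datasets.** Whatever $\psi$ is, (8) shows that $\Lambda(u_B)$ falls at rate at most $\mu c+O(\delta^{2/m})$. Either $t_3=\infty$, or $\Lambda(u_B)$ must fall from $\Lambda(\nu)$ to $O_\delta(1)$ after the last time at which $u_B=\nu$. Hence $t_B-t_A\ge(1-o(1))(1-k)\Lambda(\varepsilon)/(\mu c)$.

## C Random Initialization in Two-Layer Networks

We show that (2) holds up to negligible errors after a short initial period. Fix a branch, omit its index, and write $\alpha=W^2$ and $M=W^1$. The flow is $\dot M=\alpha^\top e$, $\dot\alpha=eM^\top$. It conserves

$$D=MM^\top-\alpha^\top\alpha=O(\varepsilon^2).$$

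Since $|w|^2=|\alpha|^4+\alpha D\alpha^\top$ and $|M|^2=|\alpha|^2+\operatorname{tr}D$, the weights are bounded and Lemma 1 applies.

Put $v=\hat\alpha M$ and $\Pi=\mathrm{Id}-\hat\alpha^\top\hat\alpha$. Then

$$w=|\alpha|v,\qquad \dot v=|\alpha|e+\frac{eM^\top\Pi M}{|\alpha|},\qquad |v|^2=|\alpha|^2+O(\varepsilon^2),\qquad |\Pi M|^2=\operatorname{tr}(\Pi D\Pi)=O(\varepsilon^2).$$

As long as $|v|/\varepsilon\to\infty$, we therefore have $\dot v=|v|(e+o(1))$ and $w=(1+o(1))|v|v$. This is (2), with errors that the estimates of Appendices B and D absorb.

Let $t_0=\ln\ln(1/\varepsilon)$. By Grönwall's inequality, until $t_0$ the weights are at most $\varepsilon$ times a power of $\ln(1/\varepsilon)$. Replacing $e$ by $s$ therefore changes them by $o(\varepsilon)$. In the resulting linear system, $\alpha\pm\hat sM^\top$ is multiplied by $\exp(\pm|s|t)$, and the part of $M$ orthogonal to $s$ is constant. The growing component is almost surely nonzero, so

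$$v(t_0)=C\,\varepsilon\exp(|s|t_0)\,(\hat s+o(1))\quad\text{for some }C>0 .$$

Both branches are now asymptotically aligned, with $u_X(t_0)/\varepsilon\to\infty$ and $\Lambda(u_X(t_0))\sim\Lambda(\varepsilon)$.

Run Appendix B from $t_0$. This changes (5) and (7) only by $o(\Lambda(\varepsilon))$. Its estimates keep each $u_X$ above a $\delta$-dependent multiple of $u_X(t_0)$ until $t_3$. By continuity, the reduced equation remains valid throughout that interval. After $t_3$ only Lemma 1 is used. This completes Theorem 1. ∎

## D Regular Datasets

Here $m=2$, so branch B can turn during the first transition.

### D.1 Definition and Genericity

The limiting path of branch A is the solution of

$$\frac{dV}{d\ell}=E:=s_A-\omega\Sigma_A,\qquad \omega=|V|^{L-1}V,\qquad V(0)=0 .$$

Along it, $\frac d{d\ell}\mathcal L(\omega,0)\le-|V|^{L-1}|E|^2$. So $V$ is bounded, and it stays away from zero once it has left. Since $|E|^2$ is comparable to $\mathcal L(\omega,0)-\mathcal L(P_A)$, we have $\omega\to\bar w_A$ exponentially. By uniqueness of solutions, the limit is never attained. Near $\ell=0$ we have $V\sim\ell s_A$.

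The clock $\sigma=\int_1^\ell d\ell'/|V|$ therefore ranges over $\mathbb R$. Put $f(\sigma)=s_B-\omega\Sigma_{AB}$. Let $f_0$ equal $s_B$ for $\sigma<0$ and $q$ for $\sigma\ge0$. By the preceding estimates, $f-f_0$ is integrable.

Let $Y_\lambda(\sigma_1,\sigma_2)$ be the solution matrix, from $\sigma_1$ to $\sigma_2$, of the row equation

$$\frac{dz}{d\sigma}=\lambda z\big(K(f)-|f_0|\,\mathrm{Id}\big),\qquad K(f)=\begin{pmatrix}0&f\\ f^\top&0\end{pmatrix}.$$

The matrix $K(f)$ is symmetric, with largest eigenvalue $|f|$ and corresponding eigenvector $(1,\hat f)$. For $\operatorname{Re}\lambda\ge0$, the operator norm of $Y_\lambda$ is therefore at most $\exp(|\lambda|\int|f-f_0|)$. Define

$$F(\lambda)=\lim_{\sigma_1\to-\infty,\ \sigma_2\to\infty}(1,\hat s_B)\,Y_\lambda(\sigma_1,\sigma_2)\,(1,\hat q)^\top .$$

By the eigenvector property, the derivative of this product in either endpoint is $O(|f-f_0|)$. So the limit is uniform on bounded subsets of $\operatorname{Re}\lambda\ge0$. Thus $F$ is continuous on that half-plane and holomorphic in its interior, with $F(0)=1+\cos\theta$.

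A dataset is **regular** if $\theta<\pi$ and $F(1)\ne0$. The two facts stated in Section 3.2 follow:

- If $\theta<\pi$ and either $x_B$ is scalar or $\Sigma_{AB}=0$, every $f(\sigma)$ is a multiple of $\hat s_B=\hat q$. Then $F(1)=2\exp\int(f-f_0)\cdot\hat q\ne0$.
- Replacing $x_B$ by $\lambda x_B$ replaces $F(1)$ by $F(\lambda)$. When $F(0)\ne0$, the function $F$ has finitely many zeros in $[0,a/b]$.

### D.2 Regularity Keeps $\psi$ Away From $\pi$

Along the actual trajectory, put $\ell=\int_0^tg_A$, starting from $t_0$ in the random case. Lemma 2 gives $\ell(t_1)=\Theta(\delta^{1/L})$, and hence $\ell(t_2)=O_\delta(1)$. On $[0,t_2]$ we have $dv_A/d\ell=e_A$ and $u_B=o(1)$. Grönwall's inequality then gives $v_A=V(\ell)+o(1)$.

Let $\sigma_1,\sigma_2$ be the values of $\sigma$ at $t_1,t_2$. They are $O_\delta(1)$. As $\delta\to0$ they tend to $-\infty$ and $+\infty$, because $\ell(t_1)\to0$ and $w_A(t_2)\to\bar w_A$.

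On $[t_1,t_2]$, equation (2) shows that $z=(u_B,v_B)$ satisfies $dz/d\sigma=z(K(f)+o(1))$. Since $\hat v_B(t_1)=\hat s_B+O(\delta)$, there is $h>0$ such that

$$h\,\big(1,\hat v_B(t_2)\big)=(1,\hat s_B)\,Y_1(\sigma_1,\sigma_2)+O(\delta)+o(1).$$

The bound on $Y_1$ gives $h=O(1)$. Taking the inner product with $(1,\hat q)$ gives $h(1+\cos\psi)\approx F(1)\ne0$. Hence $\psi$ is bounded away from $\pi$. ∎

## E Counterexamples

**Reversed signal.** Let $x_B$ be scalar, and choose its sign so that $s_B=b$ and $q=-c$.

From aligned initialization, $w_B$ stays positive. Convexity gives $\mathcal L(w)\ge\mathcal L(P_A)+cw_B>\mathcal L(P_A)$, so $t_3=\infty$ by Lemma 1.

From random initialization with $L=2$, put $S=\int_0^te_B$. In branch B, the vectors $\alpha\pm M^\top$ are multiplied by $\exp(\pm S)$. Thus

$$w_B=\varepsilon^2\big(C_+\exp(2S)-C_-\exp(-2S)\big)$$

with constants $C_\pm>0$. By (7), $S(t_2)\approx k\ln(1/\varepsilon)$. On the plateau, $\dot S=-c+O(\delta)$. The phase ends with $|w_B|=\Theta_\delta(1)$, so $S(t_3)\approx-\ln(1/\varepsilon)$. Therefore $t_B/t_A\to1+(a+b)/c$.

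For example, take $y=x_A+x_B$ with standard deviations $2$ and $1$ and correlation $-3/4$. The limit is $55/7$, while the general formula of ZLS gives $39/7$. The scalar expression in their implementation appendix keeps the signs and gives the correct value $55/7$.

**Random deep networks.** Take $L=L_f=3$, width one, and uncorrelated scalar inputs with $s_A>0$. The two branches decouple.

If the weights of A all start above $\varepsilon$, the smallest one, $z$, satisfies $\dot z\ge az^2/2$ until $t_A$. Hence $t_A\le2/(a\varepsilon)$.

If the weights of B all start in $[-\eta\varepsilon,\eta\varepsilon]$, their largest modulus $z$ satisfies $\dot z\le2bz^2$ until $t_B$. Hence $t_B\ge1/(2b\eta\varepsilon)-O(1)$.

For every $\eta>0$, both events occur together with a positive probability that does not depend on $\varepsilon$. On their intersection, $\liminf t_B/t_A\ge a/(4b\eta)$. ∎
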